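\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,algorithm,algpseudocode}
\usepackage[sort]{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}

\title{Globally Convergent and Rate-Optimal Recursive Q-learning for Partially Observable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study on-line estimation of the model and the optimal action-value function (Q-function) of a finite partially observable Markov decision process from one trajectory. In the hidden Markov model Q-learning of Yoon, Lee and Hovakimyan, the parameter approaches the stationary points of a likelihood, and the Q-iterate converges in distribution to the solution of a belief-weighted Bellman equation. We give a recursion, with fixed memory and fixed work per sample, that converges almost surely from any start to a global maximizer of the expected log-likelihood and to the exact Q-function of that model. Apart from bounds on the parameters, only irreducibility is assumed. If the model probabilities are bounded away from zero, the expected likelihood gap is eventually at most $C/n$, with one constant for all models. In that case the Q-iterate also attains the local minimax rate at every model, including those with singular Fisher information. This rate is $n^{-1/2}$ generically and $n^{-1/(4I)}$ at some models with $I$ states.
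\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Q-learning uses each sample once, keeps a table of fixed size, and converges to the optimal action-value function from any initial table~\cite{watkins}. The last property is lost when the state is hidden. The environment is then a partially observable Markov decision process (POMDP), and Q-learning on the observations can be far from optimal~\cite{singh}. One remedy is to use a window of recent observations as the state, which gives near-optimal policies under filter stability~\cite{kara,jordan}. Another is to estimate the hidden model and the Q-function of its underlying Markov decision process, and to combine this Q-function with a belief filter~\cite{littman}. This paper concerns the estimation problem in the second approach.

Yoon, Lee and Hovakimyan~\cite{ylh} treat this problem with recursive maximum likelihood for hidden Markov models (HMMs)~\cite{legland,ky}. Their main result~\cite[Proposition~1]{ylh} has two parts. The parameter iterate approaches the stationary points of a non-concave log-likelihood. The Q-iterate converges in distribution to the solution of a Bellman equation weighted by products of marginal beliefs. A stationary point need not describe the data, these weights are in general not the transition probabilities, and no rate is given.

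Stronger conclusions are known under stronger hypotheses. Tadi\'c~\cite{tadic} proves that recursive maximum likelihood converges to a single point, at a rate governed by a \L ojasiewicz exponent. The point is only known to be stationary, and Gaussian outputs with a common variance are excluded. Moment estimators followed by a Newton correction are consistent and efficient for HMMs with a known full-rank sensor~\cite{mattila} and for the hidden telegraph process~\cite{kk}. Spectral methods recover POMDPs under rank conditions~\cite{aziz,guo}, which are relaxed in~\cite{shaw}. Recently, Zhang et al.~\cite{zhang} bounded the parameter error of any candidate POMDP by its likelihood gap, with explicit constants that grow as certain singular values of the model tend to zero. Degenerate models are not rare, however. They arise whenever the number of states is overestimated, and the numerical example of~\cite{ylh} is one of them (Section~\ref{sec:ex3}).

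The main contribution of this paper is a fixed-memory recursion whose guarantees hold at \emph{every} model. It converges almost surely to a single model that generates the true output law, and to the exact Q-function of that model. No rank, identifiability or filter stability condition is needed. For models with positive probabilities we also determine the local minimax rate for the Q-function, over all estimators with unlimited memory and computation, and show that the recursion attains it without knowing it. To our knowledge, no recursive estimator of an HMM or POMDP was known to have these properties.

Several ingredients come from earlier work. Fitting a model to averages of random Fourier features is the method of compressive learning, whose guarantees for mixtures assume separated components~\cite{gribonval}. Wieck-Sosa and Shalizi~\cite{wss} show that $2D+1$ such features determine the $D$ parameters of an identifiable dynamic model, using the dimension count of~\cite{sontag,amir}. The use of resolution of singularities in statistics is due to Watanabe~\cite{watanabe}, and random search for a basin of attraction is classical~\cite{solis}. We add two estimates. The first shows that $2D+1$ features control the Kullback--Leibler divergence quadratically and uniformly, even at singular models. The second shows that one gradient step per sample is enough to fit the noisy features down to the noise level, along a path of finite length.

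Section~\ref{sec:model} describes the model. Section~\ref{sec:alg} gives the algorithm and its analysis. Section~\ref{sec:ex} computes the optimal rate in three examples, and Section~\ref{sec:concl} concludes. The two estimates are proved in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The HMM Generated by a Behavior Policy}\label{sec:model}
\subsection{Finite POMDP with Gaussian rewards}
We use the model of~\cite{ylh}, with $I$ states, $J$ observations, $K$ actions and discount factor $\gamma\in[0,1)$. The parameter is $\theta=(\bT,\bO,\bR,\sigma)$. In state $s_n$, the agent sees $o_n\sim\bO(s_n,\cdot)$ and draws $a_n\sim\mu(\cdot|o_n)$ from a known behavior policy. It receives $r_n\sim\mathcal N(\bR(s_n,a_n),\sigma^2)$, and the state moves to $s_{n+1}\sim\bT_{a_n}(s_n,\cdot)$. Only $y_n=(o_n,a_n,r_n)$ is recorded.

The Q-function $Q^*_\theta$ is the fixed point of the max-norm $\gamma$-contraction
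\[
(\mathcal B_\theta Q)(s,a)=\bR(s,a)+\gamma\sum_{s'}\bT_a(s,s')\max_{a'}Q(s',a').
\]
The true parameter is $\theta^*$, and $Q^*=Q^*_{\theta^*}$. State labels cannot be learned, so we measure errors by the pseudometric
\[
\Delta(Q,Q')=\min_\tau\max_{s,a}|Q(\tau s,a)-Q'(s,a)|,
\]
where $\tau$ ranges over the permutations of the states.

\subsection{Output law and parameter set}
Under $\mu$, the state is a Markov chain with matrix
\[
\bP_\theta(s,s')=\sum_{o,a}\bO(s,o)\mu(a|o)\bT_a(s,s').
\]
A \emph{model} is a pair $z=(\nu,\theta)$, where $\nu$ is the law of $s_1$. Let $dy$ denote the measure $\mu(a|o)\,dr$ on the triples $(o,a,r)$ with $\mu(a|o)>0$, and let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Under $z$, the outputs have density
\begin{align*}
p_z(y_{1:m})&=\nu^\top\bA_\theta(y_1)\cdots\bA_\theta(y_m)\one,\\
\bA_\theta(y)_{ss'}&=\bO(s,o)\,\varphi_\sigma(r-\bR(s,a))\,\bT_a(s,s').
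\end{align*}
We write $E_z$ for expectation under $z$, and $\KL_m(z\|z')$ for the Kullback--Leibler divergence between the laws of $y_{1:m}$. Two models are \emph{equivalent} if these laws agree for all $m$.

Fix $0\le\delta<1/\max(I,J)$, $R_{\max}>0$ and $0<\sigma_-<\sigma_+$. Let $Z$ be the set of models in which all entries of $\nu,\bT,\bO$ are at least $\delta$, $\|\bR\|_\infty\le R_{\max}$, and $\sigma\in[\sigma_-,\sigma_+]$. Let $H$ be the corresponding set of parameters $\theta$. The choice $\delta=0$ is allowed. We identify the affine hull of $Z$ isometrically with $\RR^D$, where
\[
D=KI^2+IJ.
\]
Then $Z$ is a polytope with nonempty interior.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sketched HMM Q-Learning Algorithm}\label{sec:alg}
The algorithm summarizes the data by $M=2D+1$ running averages, called the \emph{sketch}. Encode an output as $x(y)=(\mathbf e_o,\mathbf e_a,r)\in\RR^{J+K+1}$, where $\mathbf e_o,\mathbf e_a$ are coordinate vectors. Put $q=2I(J+K+1)$. For a frequency $\xi=(\xi_1,\dots,\xi_{2I})\in\RR^q$, define
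\[
\phi_\xi(y_{1:2I})=\cos\Big(\sum_{t=1}^{2I}\xi_t^\top x(y_t)\Big),\quad \psi(z,\xi)=E_z\phi_\xi .
\]
Then $\psi(z,\xi)=\mathrm{Re}\,[\nu^\top\hat\bA_\theta(\xi_1)\cdots\hat\bA_\theta(\xi_{2I})\one]$. Here, for $(b,c,t)\in\RR^J\times\RR^K\times\RR$, the $(s,s')$ entry of $\hat\bA_\theta(b,c,t)$ is
\[
\sum_{o,a}\bO(s,o)\mu(a|o)\bT_a(s,s')\,e^{\mathrm i(b_o+c_a+t\bR(s,a))-t^2\sigma^2/2}.
\]
This formula makes $\psi$ real analytic on $\RR^D\times\RR^q$.

Given frequencies $\xi^{(1)},\dots,\xi^{(M)}$, let
\[
\Psi(z)=\big(\psi(z,\xi^{(j)})\big)_{j},\quad \Phi_n=\big(\phi_{\xi^{(j)}}(y_{n-2I+1:n})\big)_{j},
\]
with $\Phi_n=0$ for $n<2I$. Time is divided into blocks $B_k=\{2^k,\dots,2^{k+1}-1\}$, and $\Pi_Z$ is the Euclidean projection onto $Z$. Algorithm~\ref{alg} produces iterates $z_n=(\nu_n,\theta_n)$ and $Q_n$.

\begin{algorithm}[t]
\caption{Sketched HMM Q-Learning}\label{alg}
\begin{algorithmic}[1]
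\State Draw independent standard normal $\xi^{(1)},\dots,\xi^{(M)}$.
\State Choose any $z_2\in Z$. Set $Q_2=0$, $m_1=0$. Record $y_1$.
\For{$n=2,3,\dots$, with $k=\lfloor\log_2n\rfloor$,}
\State Follow $\mu$ for one step and record $y_n$.
\State $m_n=m_{n-1}+(\Phi_n-m_{n-1})/n$.
\State If $n=2^k$, store $m_n$. It defines, for this block,
\[f_k(z)=\tfrac12\|\Psi(z)-m_{2^k}\|^2.\]
\State $z_n^+=\Pi_Z[z_n-k^{-4}\nabla f_k(z_n)]$.
\State Draw an independent uniform \emph{probe} $\zeta_n\in Z$.
\State If $f_k(\zeta_n)<f_k(z_n^+)-1/k$, set $z_{n+1}=\zeta_n$. Otherwise set $z_{n+1}=z_n^+$.
\State $Q_{n+1}=\mathcal B_{\theta_{n+1}}Q_n$.
\EndFor
\end{algorithmic}
\end{algorithm}

One coordinate of $\Psi$ and its gradient cost $O(I^2JK+KI^3)=O(D^2)$ elementary operations, by a forward and a backward pass through the matrix product. The algorithm therefore uses $O(D^3)$ operations per sample and stores $O(D^2)$ numbers. We analyze it under one assumption.

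\begin{assumption}\label{as}
The parameter $\theta^*$ lies in $H$, and $\bP_{\theta^*}$ is irreducible.
\end{assumption}

Let $\pi^*$ be the stationary law of $\bP_{\theta^*}$. Its entries are at least $\delta$, so $z^*=(\pi^*,\theta^*)\in Z$. We call $Q^*$ \emph{identifiable} if $\Delta(Q^*_\theta,Q^*)=0$ for every $(\nu,\theta)\in Z$ equivalent to $z^*$. We compare output laws by
\[
d(z,z')^2=\int_{[0,1]^q}\big(\psi(z,\xi)-\psi(z',\xi)\big)^2d\xi .
\]
Up to a constant, $d$ bounds the total variation distance on windows of any fixed length (Proposition~\ref{prop:sketch}). For $\delta>0$ we also use the limiting log-likelihood
\[
l(\theta)=\lim_{m\to\infty}\tfrac1m E_{z^*}\log p_{(\nu,\theta)}(y_{1:m}).
\]
It exists and does not depend on $\nu$ (Appendix~A).

\begin{proposition}[Main result]\label{prop:main}
For almost every choice of the frequencies, the following statements hold for every $\theta^*$ satisfying Assumption~\ref{as}, every law of $s_1$, and every start $z_2\in Z$.

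(i) Almost surely, $z_n$ converges to a model $z_\infty=(\nu_\infty,\theta_\infty)$ equivalent to $z^*$, and $Q_n\to Q^*_{\theta_\infty}$. In particular, $z_\infty$ is a global maximizer of $E_{z^*}\log p_z(y_{1:m})$ for every $m$.

(ii) There are $C$ and $n_0$ such that
\[
E\,d(z_n,z^*)^2\le C/n\qquad(n\ge n_0),
\]
and $d(z_n,z^*)^2=O(n^{-1}\log\log n)$ almost surely. If $\delta>0$, both bounds also hold for $l(\theta^*)-l(\theta_n)$, and $C$ does not depend on $\theta^*$.

(iii) There is a rational $\alpha=\alpha(\theta^*)\in[0,1]$, independent of the frequencies, such that $E\,\Delta(Q_n,Q^*)=O(n^{-\alpha/2})$ and
\[
\Delta(Q_n,Q^*)=O\big((n^{-1}\log\log n)^{\alpha/2}\big)\quad\text{almost surely}.
\]
Moreover, $\alpha>0$ if and only if $Q^*$ is identifiable.

(iv) If $\delta>0$, this exponent is optimal. Let $Z_n=\{z\in Z:d(z,z^*)\le n^{-1/2}\}$, and define the local risk of an estimator $\hat Q$ based on $y_{1:n}$ by
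\[
\mathcal R_n(\hat Q)=\sup_{z=(\nu,\theta)\in Z_n}E_z\,\Delta(\hat Q,Q^*_\theta).
\]
There are $c',C'>0$, depending on $\theta^*$, such that for large $n$
\[
c'n^{-\alpha/2}\le\inf_{\hat Q}\mathcal R_n(\hat Q)\le\mathcal R_n(Q_n)\le C'n^{-\alpha/2}.
\]
\end{proposition}

\begin{remark}
The result of~\cite{ylh} also assumes aperiodicity, a positive observation matrix and positive state-action frequencies. With $\delta=0$ we need none of these, and $\theta^*\in H$ only says that bounds on $\bR$ and $\sigma$ are known. The condition $\delta>0$ resembles the softmax parametrization of~\cite{ylh} on a compact set, but it applies to each $\bT_a$ and not only to $\bP_\theta$. Our $l$ is the exact log-likelihood, whereas the filter in~\cite{ylh} uses $\bP_\theta$ in place of $\bT_{a_n}$ during learning.
\end{remark}

The next three subsections treat the sketch, the model iterate and the Q-iterate. Probabilities refer to the data and the probes, with the frequencies fixed. The letters $c,C$ denote positive constants that may change from line to line. A \emph{design constant} depends only on $Z$, $\mu$, $\gamma$ and the frequencies, and so not on $\theta^*$.

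\subsection{Sketching the HMM}
At a singular model, neither the sketch nor the output law controls the parameter in a Lipschitz way. The sketch nevertheless controls the law.

\begin{proposition}\label{prop:sketch}
For almost every choice of the frequencies, there are design constants such that the following bounds hold for all $z,z'\in Z$.

(i) $c\,d(z,z')\le\|\Psi(z)-\Psi(z')\|\le C\,d(z,z')$.

(ii) For all integers $m\ge1$ and $j\ge0$,
\[
\int\big(1+\max_{t\le m}|r_t|\big)^j\,|p_z-p_{z'}|\,dy_{1:m}\le C_{m,j}\,d(z,z').
\]
Hence $d(z,z')=0$ if and only if $z$ and $z'$ are equivalent.

(iii) If $\delta>0$, then $\KL_m(z\|z')\le Cm\,d(z,z')^2$ for all $m$.
\end{proposition}
\begin{proof}
After an analytic change of variables, $d$ is comparable to a monomial. We show that this monomial divides every difference of output densities. The proof is in Appendix~A.
\end{proof}

From now on the frequencies are such that Proposition~\ref{prop:sketch} holds.

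\subsection{Estimating the Model from the Sketch}
Define
\[
e_k=m_{2^k}-\Psi(z^*),\qquad b_k=\|e_k\|+4\|e_{k-1}\|+2^{-k/2}.
\]

\begin{proposition}\label{prop:fit}
Let Assumption~\ref{as} hold.

(i) $P(2^{k/2}\|e_k\|>x)\le Ce^{-x^2/C}$ for all $k$ and $x\ge0$. If $\delta>0$, then $C$ is a design constant.

(ii) There is $k_0$ such that, for each $k\ge k_0$, with probability at least $1-\exp(-2^{2k/3})$,
\begin{align}
\max_{n\in B_k}\|\Psi(z_n)-\Psi(z^*)\|&\le2b_k,\label{eq:fit}\\
\sum_{n\in B_k}\|z_{n+1}-z_n\|^2&\le k^{-4}b_k^2.\label{eq:move}
\end{align}
\end{proposition}
\begin{proof}
Part (i) is a martingale bound. For (ii), a probe brings the iterate close to the set of models equivalent to $z^*$, and gradient steps then reduce the residual to the noise level. The proof is in Appendix~B.
\end{proof}

\begin{remark}
The step sizes in block $k$ sum to $t=2^kk^{-4}$. Above the noise level, $f_k$ decays at least like $t^{-1/(1-\beta)}$ for some unknown $\beta>0$. This is $o(2^{-k})$ for every $\beta$, so no tuning to the singularity is needed. The factor $k^{-4}$ makes the total path length finite, which prevents endless drift among equivalent models.
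\end{remark}

\subsection{Estimating the Q-function}
Let $W_n=d(z_n,z^*)+\|Q_n-Q^*_{\theta_n}\|_\infty$.

\begin{proposition}\label{prop:Q}
Let Assumption~\ref{as} hold. Then $W_n^2=O(n^{-1}\log\log n)$ almost surely, and there are $C,n_0$ with
\begin{equation}\label{eq:expmom}
E\exp(\sqrt n\,W_n/C)\le C\qquad(n\ge n_0).
\end{equation}
If $\delta>0$, then $C$ is a design constant.
\end{proposition}
\begin{proof}
All $Q_n$ and $Q^*_\theta$ are bounded by $R_{\max}/(1-\gamma)$, so $W_n$ is bounded by a design constant. The contraction property gives $\|Q^*_\theta-Q^*_{\theta'}\|_\infty\le C\|\theta-\theta'\|$. Hence
\begin{multline*}
\|Q_{n+1}-Q^*_{\theta_{n+1}}\|_\infty\\
\le\gamma\|Q_n-Q^*_{\theta_n}\|_\infty+C\|z_{n+1}-z_n\|.
\end{multline*}
Let $n\in B_k$, and suppose that \eqref{eq:fit} and \eqref{eq:move} hold in blocks $k-1$ and $k$. Iterate the last inequality from time $2^{k-1}$ and use Proposition~\ref{prop:sketch}(i). Since $\gamma^{2^{k-1}}\le C2^{-k/2}$, this gives
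\begin{equation}\label{eq:W}
W_n\le C(b_{k-1}+b_k)
\end{equation}
with a design constant.

By Proposition~\ref{prop:fit} and the Borel--Cantelli lemma, almost surely \eqref{eq:fit}, \eqref{eq:move} and \eqref{eq:W} hold for all large $k$, and
\begin{equation}\label{eq:bk}
b_k=O\big(2^{-k/2}\sqrt{\log k}\big).
\end{equation}
This proves the first claim.

For large $n$, \eqref{eq:W} fails with probability at most $e^{-\sqrt n}$. If $C$ exceeds the bound on $W_n$, this event contributes at most $1$ to \eqref{eq:expmom}. Proposition~\ref{prop:fit}(i) bounds the contribution of its complement.
\end{proof}

We pass from $d$ to $\Delta$ through a modulus of continuity, in the manner of Donoho and Liu~\cite{donoho}:
\[
\omega(\varepsilon)=\max\{\Delta(Q^*_\theta,Q^*):z\in Z,\ d(z,z^*)\le\varepsilon\}.
\]

\begin{lemma}\label{lem:omega}
As $\varepsilon\downarrow0$, $\omega(\varepsilon)=(c+o(1))\varepsilon^\alpha$ for some $c>0$ and rational $\alpha\in[0,1]$. Moreover, $\alpha>0$ if and only if $Q^*$ is identifiable.
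\end{lemma}
\begin{proof}
Move one entry of $\bR^*$ by a small amount $t$, in a direction allowed by $H$. By monotonicity of $\mathcal B_\theta$, all entries of the Q-function move weakly in that direction, and the corresponding entry moves by at least $t$. The sum of the entries is invariant under relabeling, so $\Delta\ge t/(IK)$. Since $d\le Ct$, we get $\omega(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$.

The map $\theta\mapsto\Delta(Q^*_\theta,Q^*)$ is semialgebraic, and $d^2$ is analytic near the compact polytope $Z\times Z$. Thus $\omega$ is globally subanalytic. A positive globally subanalytic function of $\varepsilon$ is asymptotic to $c\varepsilon^\alpha$ with $\alpha$ rational~\cite{vdd}. Boundedness of $\omega$ gives $\alpha\ge0$, and the lower bound gives $\alpha\le1$. By compactness, $\omega(\varepsilon)\to\omega(0)$. Finally, $\omega(0)=0$ means identifiability, by Proposition~\ref{prop:sketch}(ii).
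\end{proof}

\noindent\emph{Proof of Proposition~\ref{prop:main}.}
(i) By \eqref{eq:move}, \eqref{eq:bk} and the Cauchy--Schwarz inequality, almost surely for large $k$,
\[
\sum_{n\in B_k}\|z_{n+1}-z_n\|\le2^{k/2}k^{-2}b_k=O\big(k^{-2}\sqrt{\log k}\big).
\]
This is summable, so $z_n$ converges. Since $W_n\to0$, the limit is equivalent to $z^*$ and $Q_n\to Q^*_{\theta_\infty}$. The last claim is the nonnegativity of $\KL_m$.

(ii) The bounds on $d$ follow from Proposition~\ref{prop:Q}. If $\delta>0$, Proposition~\ref{prop:sketch}(iii) gives
\[
0\le l(\theta^*)-l(\theta)=\lim_m\tfrac1m\KL_m(z^*\|z)\le C\,d(z,z^*)^2.
\]

(iii) Since $\omega$ and $W_n$ are bounded and $\alpha\le1$, Lemma~\ref{lem:omega} gives
\begin{equation}\label{eq:Qerr}
\Delta(Q_n,Q^*)\le W_n+\omega(W_n)\le C(W_n+n^{-1/2})^\alpha .
\end{equation}
Apply Proposition~\ref{prop:Q} and Jensen's inequality.

(iv) Let $z\in Z_n$. Then $\KL_n(z\|z^*)\le C$, and the probes have the same law under both models. The variational inequality for relative entropy and \eqref{eq:expmom} give
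\[
E_z[\sqrt nW_n/C]\le\KL_n(z\|z^*)+\log E_{z^*}e^{\sqrt nW_n/C}=O(1),
\]
uniformly on $Z_n$. The upper bound now follows from \eqref{eq:Qerr}, Jensen's inequality and $\Delta(Q^*,Q^*_\theta)\le\omega(n^{-1/2})$.

For the lower bound we use Le Cam's two-point argument. Let $z$ attain $\omega(\varepsilon)$ for $\varepsilon=cn^{-1/2}$, where $c\le1$ is so small that $\KL_n(z\|z^*)\le1/2$. By Pinsker's inequality, the two laws of $y_{1:n}$ are within total variation distance $1/2$. The triangle inequality then gives, for every $\hat Q$,
\[
E_{z^*}\Delta(\hat Q,Q^*)+E_z\Delta(\hat Q,Q^*_\theta)\ge\omega(\varepsilon)/2 .
\]
Both models lie in $Z_n$, so Lemma~\ref{lem:omega} completes the proof.\QEDA

\begin{remark}
The same proof gives (iii) and (iv) for $\theta_n$, with the error measured up to relabeling and with an exponent of its own.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
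\section{Examples}\label{sec:ex}
In this section $I,J\ge2$ and all $\mu(a|o)$ are positive.

\subsection{Generic models: $\alpha=1$}
Suppose that $\bO^*$ is positive with distinct rows, and that for each $a$ the $I$ numbers $\bR^*(s,a)$ are distinct. This holds for almost every parameter. It involves no rank condition and allows $J=2$ with any $I$.

Let $z$ be equivalent to $z^*$. For each $(o,a)$, the function
\begin{equation}\label{eq:one}
p_z(o,a,r)=\sum_s\nu_s\bO(s,o)\varphi_\sigma(r-\bR(s,a))
\end{equation}
is then the same for both models. A nonzero finitely supported measure is not a Gaussian convolution. Taking Fourier transforms therefore shows that $\sigma=\sigma^*$ and that the atoms and weights agree. So for each $a$, some permutation matches $\bR(\cdot,a)$, $\nu$ and $\bO$ with their true values. It does not depend on $a$, because the rows of $\bO^*$ are distinct. Distinct Gaussian translates are linearly independent, so $p_z(y_1,y_2)$ then determines $\bT$. Thus $z$ is a relabeling of $z^*$.

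The translates in \eqref{eq:one} and their first two derivatives are also linearly independent, and $\partial_\sigma\varphi_\sigma=\sigma\varphi_\sigma''$. A direction in which \eqref{eq:one} has zero derivative at $z^*$ therefore leaves $\sigma$, $\bR$ and all $\nu_s\bO(s,o)$ fixed to first order, and hence also $\nu$ and $\bO$. If $p_z(y_1,y_2)$ has zero derivative, the direction leaves $\bT$ fixed as well. By Proposition~\ref{prop:sketch}(ii), $\|z-z^*\|\le C\,d(z,z^*)$ near $z^*$, and likewise near each relabeling. Compactness gives $\omega(\varepsilon)\le C\varepsilon$. Hence $Q_n$ converges to the true $Q^*$, up to labels, at rate $n^{-1/2}$.

\subsection{Redundant states: $\alpha=1/(2I)$}
Suppose that $\bR^*=0$, that all rows of $\bO^*$ are equal, and that $\sigma^*>\sigma_-$. Let $x_s,w_s$ be the nodes and weights of the $I$-point Gauss--Hermite rule, which matches the first $2I-1$ moments of $\mathcal N(0,1)$. Assume $0<\delta\le\min_sw_s$. Here $Q^*=0$, and
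\[
\|\bR\|_\infty/2\le\|Q^*_\theta\|_\infty\le\|\bR\|_\infty/(1-\gamma).
\]
We compute $\alpha$ by the moment argument for normal mixtures with unknown variance~\cite{lindsay,wuyang}.

Take $\nu$ and all rows of $\bT$ equal to $w$, with $\bO=\bO^*$, $\bR(s,a)=tx_s$ and $\sigma^2=\sigma^{*2}-t^2$. Under both this model and $z^*$, the outputs are i.i.d.\ and the reward is independent of $(o,a)$. The two characteristic functions of the reward differ by $O(t^{2I})$ on $[0,1]$. So $d=O(t^{2I})$ and $\omega(\varepsilon)\ge c\varepsilon^{1/(2I)}$.

Conversely, let $z\in Z$ and $d=d(z,z^*)$, and let $t=\|\bR\|_\infty$ be attained at action $a$. Let $X$ have the law of $\bR(s_1,a)$ given $a_1=a$. Every state has conditional probability at least $c$. Put $v=\sigma^{*2}-\sigma^2$. For polynomials $F$ of degree at most $2I$ with bounded coefficients, Proposition~\ref{prop:sketch}(ii) gives
\begin{align*}
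EF(X)&=E_z\big[(e^{-\sigma^2\partial^2/2}F)(r_1)\,\big|\,a_1=a\big]\\
&=(e^{v\partial^2/2}F)(0)+O(d).
\end{align*}
The choice $F(x)=x^2$ shows that $t^2\le Cd$ or $v\ge ct^2$. In the second case take $F(x)=\prod_s(x-\bR(s,a))^2$, so that $EF(X)=0$. A monic polynomial of degree $I$ has second moment at least $I!\,v^I$ under $\mathcal N(0,v)$, and hence $v^I\le Cd$. In both cases $t^{2I}\le Cd$. The optimal rate is therefore $n^{-1/(4I)}$.

\subsection{The example of~\cite{ylh}: $\alpha=0$}\label{sec:ex3}
This example has four states, two actions and $\gamma=0.95$. States 1 and 2 have the same observation law and zero rewards, and $\max_a\bR^*(3,a)=20$. The transition matrices $\bT_1^*,\bT_2^*$ are
\[
\frac1{10}\begin{bmatrix}6&2&1&1\\2&1&6&1\\1&1&1&7\\4&1&1&4\end{bmatrix},\qquad
\frac1{10}\begin{bmatrix}1&2&2&5\\1&6&1&2\\1&2&6&1\\1&1&2&6\end{bmatrix}.
\]
Take any $H$ that contains the example, which forces $\delta\le0.05$. The matrix $S=\mathbf I+t\,\mathbf e_1(\mathbf e_2-\mathbf e_1)^\top$ fixes $\one$ and commutes with the diagonal factor of every $\bA_{\theta^*}(y)$. For small $t$, replacing $\bT_a^*$ by $S^{-1}\bT_a^*S$ and $\pi^*$ by $S^\top\pi^*$ therefore gives an equivalent model in $Z$.

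Suppose $Q^*$ were identifiable. It has finitely many relabelings, so by continuity the Q-function would not depend on $t$. With $V(s)=\max_aQ^*(s,a)$, this means $\bT_a^*SV=S\bT_a^*V$. Row 4 gives $V(1)=V(2)$, and row 1 then gives $(\bT_a^*V)(1)=(\bT_a^*V)(2)$. For $a=1$ this forces $V(3)=V(1)$, and for $a=2$ it forces $V(4)=V(1)$. The Bellman equations at states 1 and 3 now read $V(1)=\gamma V(1)$ and $V(1)=20+\gamma V(1)$, a contradiction.

So no estimator is consistent for the Q-function at all of these models, although they satisfy the assumptions of~\cite{ylh}. The limit $Q^*_{\theta_\infty}$ in Proposition~\ref{prop:main}(i) cannot in general be replaced by $Q^*$, for any algorithm.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:concl}
We gave a fixed-memory recursion that learns the output law of any irreducible finite POMDP with Gaussian rewards and known parameter bounds. It learns the Q-function of the hidden process whenever that law determines it. For models with positive probabilities, storing the whole trajectory cannot improve its local rate.

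The results concern rates, and the constants are neither explicit nor claimed to be sharp. In particular, $n_0$ depends on the model and includes the wait for a successful probe, which may be exponential in $D$. As in~\cite{ylh}, the target is the Q-function of the hidden process, and we make no optimality claim for the belief-based policy built from it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix}
\subsection*{A. The Sketch Controls the Output Law}
We first state the form of Hironaka's theorem that we use. A \emph{unit} is an analytic function without zeros. We write $u^\kappa=\prod_iu_i^{\kappa_i}$ and $|\kappa|=\sum_i\kappa_i$.

\begin{theorem}[{see~\cite[Sec.~4]{bm}, \cite[Ch.~2]{watanabe}}]\label{thm:res}
Let $F_1,\dots,F_j$ be real analytic functions, none identically zero, on a connected open set $\Omega\subset\RR^m$. Let $\mathcal K\subset\Omega$ be compact. There are finitely many analytic maps $\chi:(-2,2)^m\to\Omega$, called \emph{charts}, such that the sets $\chi([-1,1]^m)$ cover $\mathcal K$ and each $F_i\circ\chi$ is a monomial times a unit.
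\end{theorem}

We apply this theorem to sums and integrals of squares.

\begin{lemma}\label{lem:sq}
Let $G(u,\xi)$ be analytic on $(-2,2)^m\times\RR^q$. Suppose that $\int_{[0,1]^q}G^2d\xi$ is a monomial times a unit. Then $G=u^\kappa h$, where $h$ is analytic and $\int_{[0,1]^q} h^2d\xi$ is a unit. The same holds when $\xi$ ranges over a finite set and the integral is a sum.
\end{lemma}
\begin{proof}
Let $\kappa_i$ be the least $j$ such that $\partial_{u_i}^jG$ does not vanish identically on $\{u_i=0\}$. Then $G=u^\kappa h$ with $h$ analytic. The integral of $G^2$ vanishes to order exactly $2\kappa_i$ along $\{u_i=0\}$, so its monomial is $u^{2\kappa}$.
\end{proof}

We now prove Proposition~\ref{prop:sketch}. Let $U\subset\RR^D$ be a bounded open convex neighborhood of $Z$ with $\sigma>0$ on $\bar U$. If $\delta>0$, we also require the entries of $\nu,\bT,\bO$ to be positive on $\bar U$. The formula for $p_z$ is analytic on $U$, and all row sums equal one there.

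Apply Theorem~\ref{thm:res} to $d^2$ on $U\times U$, with $\mathcal K=Z\times Z$. In each chart $\chi(u)=(z(u),z'(u))$, Lemma~\ref{lem:sq} gives
\begin{equation}\label{eq:factor}
\psi(z(u),\xi)-\psi(z'(u),\xi)=u^\kappa h(u,\xi),
\end{equation}
where $h(u,\cdot)\not\equiv0$ for every $u$. On $[-1,1]^{2D}$ we also have
\begin{equation}\label{eq:dmono}
c|u^\kappa|\le d(z(u),z'(u))\le C|u^\kappa|.
\end{equation}

\subsubsection*{1) Proof of (i)}
By \eqref{eq:factor}, \eqref{eq:dmono} and compactness, it suffices to show that, for almost all frequencies, the $M$ functions $h(\cdot,\xi^{(j)})$ have no common zero. We use the dimension count of~\cite{sontag,amir}.

Suppose $u$ is a common zero. Since $h(u,\cdot)$ is analytic and not identically zero, for each $j$ there is a multi-index $\iota_j$ with
\[
\partial_\xi^{\iota_j}h(u,\xi^{(j)})=0,\qquad\nabla_\xi\partial_\xi^{\iota_j}h(u,\xi^{(j)})\ne0 .
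\]
For fixed $\iota_1,\dots,\iota_M$, the points $(u,\xi^{(1)},\dots,\xi^{(M)})$ satisfying these conditions form a submanifold of dimension $2D+qM-M=qM-1$. Its projection to the frequency space $\RR^{qM}$ has measure zero. There are countably many choices of chart and multi-indices, which proves (i).

\subsubsection*{2) Proof of (ii)}
The next lemma extends \eqref{eq:factor} to output sequences of any length. Its proof is the classical equivalence argument for probabilistic automata~\cite{paz}, carried out over a principal ideal domain as in the theory of rational series~\cite{br}.

\begin{lemma}\label{lem:div}
In each chart, $u^\kappa$ divides $p_{z(u)}(y_{1:m})-p_{z'(u)}(y_{1:m})$ for every $m$ and every $y_{1:m}$.
\end{lemma}
\begin{proof}
Fix $i$ and all coordinates of $u$ other than $t=u_i$. We must show that the difference is $O(t^{\kappa_i})$.

Let $m=2I$ and $j<\kappa_i$. The $j$th derivative of the difference at $t=0$ is a continuous integrable function of $y_{1:2I}$. By \eqref{eq:factor}, it is orthogonal to every $\phi_\xi$. Subtracting $\pi/2$ from the first $J$ coordinates of $\xi_1$ turns the cosine into a sine. The function therefore has zero Fourier transform, and it vanishes. The case $m<2I$ follows by integrating out the last outputs.

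For general $m$, pass to Taylor series in the ring $\RR[[t]]$. Put $\mathbf B(y)=\mathrm{diag}(\bA_{\theta(u)}(y),\bA_{\theta'(u)}(y))$. Let $\mathcal V\subset\RR[[t]]^{2I}$ be the submodule generated by all vectors
\begin{equation}\label{eq:gen}
\mathbf B(y_1)\cdots\mathbf B(y_m)\one,\qquad m\ge0 .
\end{equation}
The ring is a principal ideal domain, so $\mathcal V$ is free of rank at most $2I$. Thus $\mathcal V/t\mathcal V$ is a real vector space of dimension at most $2I$, and each $\mathbf B(y)$ acts on it.

Let $\mathcal W_j\subset\mathcal V/t\mathcal V$ be spanned by the classes of the vectors \eqref{eq:gen} with $m\le j$. Then $\mathcal W_{j+1}=\mathcal W_0+\sum_y\mathbf B(y)\mathcal W_j$. So this increasing sequence is constant as soon as two consecutive terms agree, and $\mathcal W_{2I}=\mathcal V/t\mathcal V$. By Nakayama's lemma, the vectors \eqref{eq:gen} with $m\le2I$ generate $\mathcal V$.

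The row vector $(\nu(u)^\top,-\nu'(u)^\top)$ maps \eqref{eq:gen} to the difference of the two densities. It maps the generators with $m\le2I$ into $t^{\kappa_i}\RR[[t]]$, and hence it maps all of $\mathcal V$ there.
\end{proof}

Let $N\ge1$ bound $|\kappa|$ over the charts. Suppose $G$ is smooth on $\bar U\times\bar U$ and $u^\kappa$ divides $G\circ\chi$ in every chart. Taylor's formula in each coordinate gives $|G\circ\chi|\le|u^\kappa|\sup|\partial^\kappa(G\circ\chi)|$ on $[-1,1]^{2D}$. By \eqref{eq:dmono} and the chain rule,
\begin{equation}\label{eq:lip}
|G(z,z')|\le C\,\|G\|_{C^N}\,d(z,z')\qquad(z,z'\in Z),
\end{equation}
where $C$ does not depend on $G$.

Apply this to $G=p_z(y_{1:m})-p_{z'}(y_{1:m})$. Its $C^N$ norm is at most $C_m\exp(-c\sum_tr_t^2)$, and integration proves (ii).

\subsubsection*{3) Proof of (iii)}
Let $\delta>0$. For $j\le n$, put
\[
\ell_{j,n}(z)=\log p_z(y_{j:n})-\log p_z(y_{j:n-1}),
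\]
where the empty sequence has density one. To apply \eqref{eq:lip}, we need derivative bounds that do not grow with $n$.

\begin{lemma}\label{lem:forget}
There are design constants $C$ and $\varrho<1$ such that, for every $n$ and every output sequence,
\[
\|\ell_{1,n}\|_{C^N(\bar U)}\le C\sum_{t=1}^n\varrho^{\,n-t}(1+r_t^2)^N .
\]
\end{lemma}
\begin{proof}
The functions $\ell_{j-1,n}$ and $\ell_{j,n}$ come from the same filter, started at time $j$ from two different laws. These are a convex combination of rows of $\bT$, and $\nu$. Their Hilbert projective distance is bounded on $\bar U$. Each $\bA_\theta(y)$ is a positive diagonal matrix times a matrix $\bT_a$ with entries bounded below. By Birkhoff's theorem~\cite[Ch.~3]{seneta}, it contracts this distance by a factor $\varrho_0<1$ that does not depend on $y$ or $z$. For probability vectors $v,v'$ and a positive vector $b$, the distance bounds $|\log(v^\top b/v'^\top b)|$. Hence
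\begin{equation}\label{eq:c0}
\|\ell_{j-1,n}-\ell_{j,n}\|_{C^0}\le C\varrho_0^{\,n-j}.
\end{equation}

Put $\Gamma=(n-j+2)\max_{j-1\le t\le n}(1+r_t^2)$. Each density appearing in \eqref{eq:c0} is a sum over state paths of terms $e^{\Lambda}$, where $\|\Lambda\|_{C^{2N}}\le C\Gamma$. A derivative of order $m\ge1$ of $\log\sum e^\Lambda$ is a fixed polynomial in weighted averages of products of derivatives of $\Lambda$. Each of its terms contains at most $m$ such derivatives. Therefore
\[
\|\ell_{j-1,n}-\ell_{j,n}\|_{C^{2N}}\le C\Gamma^{2N}.
\]
On a compact convex set with interior, one has the interpolation inequality $\|F\|_{C^N}^2\le C\|F\|_{C^0}\|F\|_{C^{2N}}$~\cite[Appendix~A]{hormander}. It gives
\[
\|\ell_{j-1,n}-\ell_{j,n}\|_{C^N}\le C\varrho_0^{(n-j)/2}\,\Gamma^N.
\]
Also $\|\ell_{n,n}\|_{C^N}\le C(1+r_n^2)^N$. Choose $\varrho\in(\sqrt{\varrho_0},1)$ to absorb the factor $(n-j+2)^N$, bound the maximum in $\Gamma^N$ by a sum, and add over $j=2,\dots,n$.
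\end{proof}

By \eqref{eq:c0} and stationarity, $E_{z^*}\ell_{1,n}(z)$ converges, so $l(\theta)$ exists. Changing $\nu$ within $Z$ changes $p_z$ by a factor in $[\delta,1/\delta]$, so $l$ does not depend on $\nu$.

Let $X=\ell_{1,n}(z')-\ell_{1,n}(z)$. The difference $\log p_{z'}-\log p_z$ is an analytic multiple of $p_{z'}-p_z$. By Lemma~\ref{lem:div}, $u^\kappa$ divides $X\circ\chi$. Then \eqref{eq:lip} and Lemma~\ref{lem:forget} give
\begin{equation}\label{eq:X}
|X|\le C\,d(z,z')\sum_{t=1}^n\varrho^{\,n-t}(1+r_t^2)^N .
\end{equation}
Since $E_ze^X=1$,
\[
-E_zX=E_z[e^X-1-X]\le\tfrac12E_z[X^2]+\tfrac12E_z[e^XX^2].
\]
The weight $e^X$ replaces the conditional law of $y_n$ under $z$ by that under $z'$. With or without this weight, each $r_t$ is a mixture of normal variables with means in $[-R_{\max},R_{\max}]$ and variance at most $\sigma_+^2$. By \eqref{eq:X}, both terms are at most $C\,d(z,z')^2$, uniformly in $n$. Summing $-E_zX$ over $n\le m$ gives $\KL_m(z\|z')$, which proves (iii).\QEDA

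\subsection*{B. Convergence of the Model Iterate}
We prove Proposition~\ref{prop:fit}.

\subsubsection*{1) Concentration of the sketch}
Write $\bP=\bP_{\theta^*}$ and $\bP^\infty=\one\pi^{*\top}$. By irreducibility, $\mathbf I-\bP+\bP^\infty$ is invertible, and
\[
\sum_{j<m}(\bP^j-\bP^\infty)=(\mathbf I-\bP^m)(\mathbf I-\bP+\bP^\infty)^{-1}.
\]
So these sums have max-norm operator norm at most some $L<\infty$, for all $m$. If $\delta>0$, Doeblin's bound allows $L=2/\delta$.

Fix one frequency $\xi$ and let
\[
Y=\sum_{t=1}^{n-2I+1}\big(\phi_\xi(y_{t:t+2I-1})-\psi(z^*,\xi)\big).
\]
It differs by at most $2I$ from the corresponding coordinate of $n(m_n-\Psi(z^*))$. Let $\mathcal F_i$ be generated by $s_{1:i+1}$ and $y_{1:i}$. Given $\mathcal F_i$, the sum of the terms with $t>i$ has conditional mean at most $2L$ in absolute value. Of the other terms, at most $2I$ are not $\mathcal F_{i-1}$-measurable. So the martingale $E[Y|\mathcal F_i]$ starts in $[-2L,2L]$ and has increments bounded by $4I+4L$. The Azuma--Hoeffding inequality and a union bound over the $M$ coordinates prove (i).

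\subsubsection*{2) A descent direction}
The \L ojasiewicz inequality is the usual tool for analytic objectives~\cite{attouch,tadic}. Its constants depend on the objective, and our objective changes with the noise. The next lemma gives one feasible direction that works for all small noise vectors.

\begin{lemma}\label{lem:dir}
Let $g:\RR^D\to\RR^M$ be analytic, with Jacobian $g'$. There are $\varepsilon_0,t_0,C>0$ and $\beta\in(0,\frac12]$ with the following property. For each $z\in Z$ with $0<\|g(z)\|\le\varepsilon_0$, there is a vector $v$ such that
\[
\|v\|\le C\|g(z)\|^\beta,\qquad\|g'(z)v-g(z)\|\le\tfrac14\|g(z)\|,
\]
and $z-tv\in Z$ for $0\le t\le t_0$.
\end{lemma}
\begin{proof}
We may assume $g\not\equiv0$. Describe $Z$ by finitely many inequalities $\lambda\ge0$, with each $\lambda$ affine and not identically zero. Apply Theorem~\ref{thm:res} to $\|g\|^2$ and all the $\lambda$, with $\mathcal K=Z$. By Lemma~\ref{lem:sq}, in each chart
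\[
g\circ\chi=u^\kappa h,\qquad\lambda\circ\chi=u^{\iota}h_\lambda,
\]
where $\iota$ depends on $\lambda$, and $\|h\|$ and $|h_\lambda|$ are bounded away from zero on $[-1,1]^D$.

Write $z=\chi(u)$ with $u\in[-1,1]^D$. If $\varepsilon_0\le1$ is small, this chart has $\kappa\ne0$. Among the indices with $\kappa_i\ge1$, choose one with the smallest $|u_i|$. Then $|u_i|^{|\kappa|}\le|u^\kappa|\le C\|g(z)\|$. So $|u_i|\le C\|g(z)\|^\beta$, where $1/\beta\ge2$ bounds $|\kappa|$ over all charts. Put
\[
v=u_i\,\partial_i\chi(u)/\kappa_i .
\]
The first bound follows. The chain rule gives
\begin{align*}
g'(z)v&=g(z)+u_iu^\kappa\,\partial_ih/\kappa_i,\\
\nabla\lambda^\top v&=\lambda(z)\,(\iota_i+u_i\,\partial_ih_\lambda/h_\lambda)/\kappa_i .
\end{align*}
The first identity gives $\|g'(z)v-g(z)\|\le C\|g(z)\|^{1+\beta}$, which implies the second bound for small $\varepsilon_0$. The second identity gives $|\nabla\lambda^\top v|\le C\lambda(z)$. Hence $\lambda(z-tv)\ge0$ for $0\le t\le1/C$.
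\end{proof}

\subsubsection*{3) One gradient step}
Apply Lemma~\ref{lem:dir} to $g=\Psi-\Psi(z^*)$. From here on, constants may depend on $z^*$, and $k$ exceeds a deterministic threshold. Put $\eta=k^{-4}$ and $\rho_k(z)=\|g(z)-e_k\|$, so that $f_k=\rho_k^2/2$.

Since $m_{2^k}\in[-1,1]^M$, the Hessian of $f_k$ is bounded on $Z$ by a constant, which is at most $1/\eta$ for large $k$. Thus, for $x,z\in Z$,
\begin{equation}\label{eq:major}
f_k(x)\le f_k(z)+\nabla f_k(z)^\top(x-z)+\frac{\|x-z\|^2}{2\eta}.
\end{equation}
The point $z^+=\Pi_Z[z-\eta\nabla f_k(z)]$ minimizes the right side over $x\in Z$. It satisfies $\nabla f_k(z)^\top(z^+-z)\le-\|z^+-z\|^2/\eta$, so
\begin{equation}\label{eq:mono}
f_k(z^+)\le f_k(z)-\|z^+-z\|^2/(2\eta).
\end{equation}
An accepted probe also lowers $f_k$. Hence $f_k(z_n)$ is nonincreasing for $2^k\le n\le2^{k+1}$.

Suppose that $\|g(z)\|\le\varepsilon_0$ and $\rho:=\rho_k(z)>3\|e_k\|$. Then $0<\|g(z)\|\le4\rho/3$. With $v$ from Lemma~\ref{lem:dir},
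\begin{align*}
\nabla f_k(z)^\top v&=(g-e_k)^\top\big[(g-e_k)+e_k+(g'v-g)\big]\\
&\ge\rho^2-\rho^2/3-\rho^2/3=\rho^2/3 .
\end{align*}
Comparing $z^+$ with $x=z-tv$ in the right side of \eqref{eq:major} gives
\[
f_k(z^+)\le f_k(z)-t\rho^2/3+Ct^2\rho^{2\beta}/\eta\qquad(0\le t\le t_0).
\]
Take $t=c\eta\rho^{2-2\beta}$ with $c$ small. Then $t\le t_0$, because $\rho\le2\sqrt M$. We obtain
\begin{equation}\label{eq:decr}
f_k(z^+)\le f_k(z)-c\,\eta\,f_k(z)^{2-\beta}.
\end{equation}

\subsubsection*{4) Three consecutive blocks}
Let $\mathcal G_k$ be the event that $\|e_k\|\le1/k$ and that some probe of block $k$ has $\|g(\zeta_n)\|\le\varepsilon_0/2$. Each probe has this property with the same probability $p_0>0$, since $g(z^*)=0$ and $Z$ is convex with nonempty interior. By part (i),
\[
P(\mathcal G_k^c)\le Ce^{-2^k/(Ck^2)}+(1-p_0)^{2^k}.
\]
For large $k$, the event $\mathcal G_{k-2}\cap\mathcal G_{k-1}\cap\mathcal G_k$ therefore has probability at least $1-\exp(-2^{2k/3})$. We prove \eqref{eq:fit} and \eqref{eq:move} on this event.

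\emph{Block $j=k-2$.} Whether or not a probe is accepted, $f_j(z_{n+1})\le f_j(\zeta_n)+1/j$. Apply this to the probe given by $\mathcal G_j$ and use monotonicity. Then
\[
\|g(z_{2^{j+1}})\|\le\varepsilon_0/2+2/j+\sqrt{2/j}\le3\varepsilon_0/4 .
\]

\emph{Block $j=k-1$.} By monotonicity, $\|g(z_n)\|\le3\varepsilon_0/4+2/j\le\varepsilon_0$ throughout the block. Suppose that $\rho_j(z_{2^k})>3\|e_j\|$. Then the same inequality holds at all earlier iterates of the block, and \eqref{eq:decr} applies at each step. Convexity of $x\mapsto x^{\beta-1}$ gives
\[
f_j(z_{n+1})^{\beta-1}\ge f_j(z_n)^{\beta-1}+c(1-\beta)j^{-4}.
\]
Summing over the $2^j$ steps, we get for large $k$
\[
\rho_j(z_{2^k})^2\le C\big(j^42^{-j}\big)^{1/(1-\beta)}\le2^{-k}.
\]
So in all cases $\rho_j(z_{2^k})\le3\|e_j\|+2^{-k/2}$, and hence
\[
\|g(z_{2^k})\|\le4\|e_{k-1}\|+2^{-k/2}.
\]

\emph{Block $k$.} We now have $\rho_k(z_{2^k})\le b_k$. By monotonicity, $\|g(z_n)\|\le b_k+\|e_k\|\le2b_k$ throughout the block, which is \eqref{eq:fit}. Moreover $b_k=O(1/k)$ on our event, so $f_k(z_n^+)\le b_k^2/2<1/k$. No probe is therefore accepted in this block, and $z_{n+1}=z_n^+$. Summing \eqref{eq:mono} gives
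\[
\sum_{n\in B_k}\|z_{n+1}-z_n\|^2\le2k^{-4}f_k(z_{2^k})\le k^{-4}b_k^2,
\]
which is \eqref{eq:move}.\QEDA

\end{document}
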